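# Conflict Resolution by Prohibition for Timed Contract Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on conflicts in timed contract automata has dealt with finding them. A common remedy is to prohibit the behaviour leading to a conflict, but the new prohibition may itself clash with a permission or an obligation. We ask when the remedy can succeed. Given a contract with standard clock constraints and resets to zero, can it be made conflict-free by adding ephemeral prohibitions, with arbitrary predicates over its clocks, to its states? We show that this is decidable, and that a solution can be computed when one exists. Every clock, however, costs one exponential. The problem is $k$-EXPSPACE-complete for each fixed number $k\ge1$ of resettable clocks, and TOWER-complete in general. Some contracts with constants at most 4 can be resolved only by clauses mentioning non-elementarily large constants.

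## 1 Introduction

Norms with real-time deadlines have been formalised in several ways, including C-O Diagrams [15], a timed dyadic deontic logic [13], and timed contract automata [8]. The last of these equip contract automata [4] with the clocks of timed automata [1]. Their norms are either *ephemeral*, lapsing when their state is left, or *persistent*, travelling with the run.

Conflicts between norms can be detected automatically in discrete time [10], and Azzopardi and Pace [3] give a sound detection algorithm for timed contract automata. In their example, a party must release a resource within 15 minutes of a request, but must not release it during a transaction. They observe that the conflict disappears if one more prohibition is added, against starting a transaction in the state where a request is pending. Unlike resolution by curtailing norms [21], this leaves every existing clause intact. It may fail, though. If another run reaches the same state carrying a permission to start a transaction, the new clause creates a new conflict, unless its timing condition tells the two runs apart.

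In this paper we study whether a given contract can be *resolved* in this way, a question which to our knowledge has not been considered. The contract uses the usual constraints of timed automata, with binary constants and resets to zero. Section 2 gives the remaining conventions. We may add ephemeral prohibitions with arbitrary predicates over the existing clocks, including the global one, but no states or clocks. We prove the following.

- Resolvability is $k$-EXPSPACE-complete for every fixed number $k\geq1$ of resettable clocks, and TOWER-complete when $k$ is part of the input. The lower bounds also hold if persistent prohibitions may be added.
- A resolvable contract has a greatest resolution, which can be computed and written using comparisons and periodic conditions on clocks.
- Periodic conditions are sometimes necessary, and so are constants as large as a tower of $k$ exponentials.

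By comparison, reachability in timed automata is PSPACE-complete for any number of clocks given as input [1].

Synthesising prohibitions for finite untimed systems is NP-complete for static norms [19] and EXPTIME-complete for dynamic ones [12]. Our problem is also one of control under partial observation, since a clause cannot see which persistent norms a run carries. For controllers with their own states and clocks, such problems are undecidable in general and become decidable when the granularity is fixed [6, 16]. We fix neither a granularity nor a largest constant. The closest mechanism is found in disjunctive timed networks [2], where one process enables another at the same global time and reachability is in EXPSPACE. Here two runs interact only if they agree on *all* clocks.

Several of our tools are borrowed. The idea that an act is implicitly permitted if forbidding it would contradict a permission is Makinson and van der Torre's dynamic permission [14]. Our intermediate programs are a variant of temporal Datalog [9], and with one register their hardness proof resembles that for metric Datalog [7]. We also use time automorphisms [5], types in the style of the composition method [18], and nested counters in the style of [20, 11].

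Section 2 recalls the model and Section 3 characterises resolvability. Sections 4 and 5 give the algorithm, and Section 6 the lower bounds. Section 7 works through an example and Section 8 concludes. Full proofs are in Appendix A.

## 2 Background

We follow [3, 8], treating a party together with its action as a single action $a$ from a finite set. The clocks are $C=X\cup\{\gamma\}$, where $X$ contains $k\ge1$ resettable clocks and the global clock $\gamma$ is never reset. A *valuation* is a map $v:C\to\mathbb R_{\ge0}$ with $v(x)\le v(\gamma)$ for all $x$. We write $v+\delta$ for a delay and $v[Y\mapsto0]$ for a reset.

A *predicate* is any set of valuations. A *constraint* is a Boolean combination of atoms $\xi\bowtie c$, where $\xi$ is a clock or a difference of two clocks, ${\bowtie}\in\{<,=,>\}$ and $c\in\mathbb Z$. A *periodic constraint* may also use atoms $\lfloor\xi\rfloor\equiv r\pmod m$. A predicate $\tau$ has *expired* at $v$ if $\tau(v+\delta)$ fails for all $\delta\ge0$.

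**Definition.** A *timed contract automaton*, or *contract*, has finitely many states, an initial state $q_0$, and finitely many transitions, each labelled by an action, a guard and a set $Y\subseteq X$ of clocks to be reset to zero. It is deterministic. Each state $q$ has finite sets $\mathit{pers}(q)$ and $\mathit{eph}(q)$ of obligations $\mathcal O_\tau(a)$, permissions $\mathcal P_\tau(a)$ and prohibitions $\mathcal F_\tau(a)$. In contracts given as input, all predicates are constraints with constants in binary.

**Semantics:** A *configuration* $(q,v,P,E)$ records the state, the valuation, and the current persistent and ephemeral norms. We call $\mu=(q,P,E)$ its *mode*, and also write the configuration as $(\mu,v)$. The initial configuration is $(q_0,\mathbf 0,\mathit{pers}(q_0),\mathit{eph}(q_0))$.

An *event* $e$ is an action or an attempt at one, and occurs at a valuation $w=v+\delta$ with $\delta>0$. It is a violation if $P\cup E$ contains any of the following:

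- $\mathcal F_\tau(a)$, where $e=a$ and $\tau(w)$;
- $\mathcal P_\tau(a)$, where $e$ is an attempt at $a$ and $\tau(w)$;
- an obligation whose predicate has expired at $w$.

A violation leads to no configuration. Any other event gives a *step at $w$*. First, expired permissions and prohibitions are dropped, as are obligations $\mathcal O_\tau(e)$ with $\tau(w)$. Then, if a transition on $e$ to some $q'$ is enabled at $w$, it is taken: its clocks are reset, $\mathit{pers}(q')$ is added to $P$, and $E$ becomes $\mathit{eph}(q')$. Otherwise the state is unchanged. Attempts fire no transitions.

We assume that some action is the subject of no permission, and call an attempt at it *idling*. This lets a run be observed at any instant at which no obligation is overdue.

**Conflicts:** A configuration with valuation $v$ *grants* $a$ if it contains some $\mathcal O_\tau(a)$ or $\mathcal P_\tau(a)$ with $\tau(v)$. It is *in conflict* if it grants some $a$ and also contains some $\mathcal F_{\tau'}(a)$ with $\tau'(v)$. A contract is *conflict-free* if no reachable configuration is in conflict.

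Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE is defined by space $\exp_k(\mathrm{poly}(n))$. The class TOWER is defined by time $\exp_{f(n)}(1)$ with $f$ elementary, and completeness for it is under elementary reductions [17].

## 3 Resolving Normative Conflicts

**Definition 1.** An *amendment* $\Phi$ of a contract $M$ assigns a predicate $\Phi(q,a)$ to each state and action. It is a *resolution* if adding $\mathcal F_{\Phi(q,a)}(a)$ to $\mathit{eph}(q)$, for all $q$ and $a$, makes $M$ conflict-free. We call $M$ *resolvable* if it has a resolution.

A configuration of $M$ is *$\Phi$-reachable* if it can be reached without ever performing an action $a$ in a state $q$ at a valuation in $\Phi(q,a)$.

**Lemma 1.** *$\Phi$ is a resolution if and only if no $\Phi$-reachable configuration $(q,v,P,E)$ is in conflict or grants an action $a$ with $v\in\Phi(q,a)$.*

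An action granted to one run therefore cannot be denied to another run in the same state with the same valuation. That run may go on to collect further permissions, which leads to the following closure.

**Definition 2.** The set $R$ of *unpreventable* configurations and the set $A$ of *protected* triples are the least sets such that:

- **(R1)** The initial configuration is in $R$.
- **(R2)** If $(q,v,P,E)\in R$ grants $a$, then $(q,v,a)\in A$.
- **(R3)** If a configuration in $R$ with state $q$ has a step on $e$ at $w$, and either $e$ is an attempt or $(q,w,e)\in A$, then the result of the step is in $R$.

**Theorem 1.** *$M$ is resolvable if and only if no configuration in $R$ is in conflict. In that case $\Phi^*(q,a)=\{v\mid(q,v,a)\notin A\}$ is a resolution, and it contains every other resolution.*

*Proof.* Let $\Phi$ be a resolution. By Lemma 1, the $\Phi$-reachable configurations and the triples $(q,v,a)$ with $v\notin\Phi(q,a)$ are closed under (R1)–(R3). They therefore include $R$ and $A$, so $R$ has no conflict and $\Phi\subseteq\Phi^*$. Conversely, the $\Phi^*$-reachable configurations are exactly those in $R$. If none is in conflict, then (R2) and Lemma 1 show that $\Phi^*$ is a resolution. ∎

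Since $\Phi^*$ forbids all it can, a drafter who wishes to preserve some behaviour should declare it permitted.

## 4 From Contracts to Join Programs

The difficulty with $R$ is that (R3) combines two runs whose valuations are *equal*. Lying in the same clock region is not enough, so arbitrarily large clock values matter. We isolate this feature in a discrete model.

**Definition 3.** A *join program* over a set $X$ of registers has a finite set $S$ of symbols, among them $s_0$ and $\mathit{goal}$, and a set of rules $B\xrightarrow{d,Y}s$. A rule has a *body* $\emptyset\ne B\subseteq S$, a *duration* $d\in\mathbb N$, a reset set $\emptyset\neq Y\subseteq X$ and a *head* $s\in S$.

A *fact* has the form $s(T,t)$, with $T\in\mathbb N$ and $t:X\to\{0,\dots,T\}$. The fact $s_0(0,\mathbf 0)$ is derivable. If $b(T,t)$ is derivable for every $b\in B$, then the rule derives $s(T+d,\,t[Y\mapsto T+d])$.

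Thus $T$ is the current time and each register holds the time of its last reset. Let $\mathrm{Der}(T,t)$ be the set of symbols derivable at $(T,t)$. It is empty unless some register equals $T$. A symbol is *derivable* if some fact with that symbol is.

**Abstracting valuations:** The *points* of $v$ are $p_v(\mathit{now})=v(\gamma)$ and $p_v(y)=v(\gamma)-v(y)$ for $y\in C$. Put $T_v=\lfloor p_v(\mathit{now})\rfloor$ and $t_v(x)=\lfloor p_v(x)\rfloor$ for $x\in X$. Let $K$ be the largest absolute value of a constant in $M$, or $0$ if there is none.

- The *phase* of $v$ is the total preorder on $C\cup\{\mathit{now}\}$ comparing the fractional parts of the points.
- The *region* $[v]$ records which atoms $\xi\bowtie c$ with $|c|\le K$ hold at $v$.
- The *label* $\lambda(v)$ consists of the region and the phase.

Every clock value and clock difference is a difference of two points, and

$$\lfloor p-p'\rfloor=\lfloor p\rfloor-\lfloor p'\rfloor-\varepsilon,\tag{1}$$

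where $\varepsilon=1$ if the fractional part of $p$ is less than that of $p'$, and $\varepsilon=0$ otherwise. Hence $T_v$, $t_v$ and the phase determine the region. Write $R(v)=\{\mu\mid(\mu,v)\in R\}$.

**Lemma 2.** *If $T_v=T_{v'}$, $t_v=t_{v'}$, and $v$ and $v'$ have the same phase, then $R(v)=R(v')$.*

**Lemma 3.** *The set $\{\lambda(v+\delta)\mid\delta>0,\ T_{v+\delta}=T_v+d\}$ depends only on $\lambda(v)$ and $\min(d,K+2)$. The label $\lambda(v[Y\mapsto0])$ depends only on $\lambda(v)$ and $Y$.*

The first lemma is proved by reparametrising time, and the second follows from (1).

**Between resets:** Call $v$ *fresh* if $v(x)=0$ for some $x\in X$. Every valuation is $v+\delta$ for a unique fresh $v$ and $\delta\geq 0$, and we call $v$ its *origin*.

For fresh $v$ and a set $B$ of modes, let $R_{B,v}$ and $A_{B,v}$ be generated from $B\times\{v\}$ by (R2) and (R3), using only steps that reset no clock. We call $(B,v)$ *bad* if $R_{B,v}$ contains a conflict. A triple $(\delta,Y,\mu)$ is an *exit* of $(B,v)$ if (R3), applied to $R_{B,v}$ and $A_{B,v}$, allows a step at $v+\delta$ that resets $Y\ne\emptyset$ and leads to mode $\mu$.

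**Lemma 4.** *Whether $(\mu,v+\delta)\in R_{B,v}$, and whether $(\delta,Y,\mu)$ is an exit of $(B,v)$, depend on $v$ and $\delta$ only through $[v]$ and $[v+\delta]$. Whether $(B,v)$ is bad depends on $v$ only through $[v]$. All three can be decided in time exponential in $|M|$.*

**Translation:** The program $\Pi_M$ has registers $X$. Its symbols are $\mathit{goal}$ and the pairs $(\mu,\lambda)$ of a mode and a label. Its initial symbol is the initial mode paired with $\lambda(\mathbf 0)$. For each fresh $v$ and non-empty set $B$ of modes, it has the following rules.

1. **Conflict rules:** If $(B,v)$ is bad, then $B\times\{\lambda(v)\}\xrightarrow{0,X}\mathit{goal}$.
2. **Exit rules:** If $(\delta,Y,\mu)$ is an exit of $(B,v)$ and $d=T_{v+\delta}-T_v$, then
$$B\times\{\lambda(v)\}\xrightarrow{d,Y}\big(\mu,\ \lambda((v+\delta)[Y\mapsto0])\big).$$

**Theorem 2.** *The fact $(\mu,\lambda)(T,t)$ is derivable in $\Pi_M$ if and only if $\mu\in R(v)$ for some fresh $v$ with $(T_v,t_v,\lambda(v))=(T,t,\lambda)$. Moreover, $\mathit{goal}$ is derivable if and only if $R$ contains a conflict.*

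The proof cuts derivations in $R$ at their resets.

**Complexity:** There are exponentially many modes and labels. By Lemmas 3 and 4, a rule of duration $d\ge K+2$ is present exactly when the same rule with duration $K+2$ is.

We can therefore reduce all durations to 0 or 1. For each $s$ and $Y$, add symbols $s^Y_1,\dots,s^Y_{K+1}$ and write $s^Y_0=s$. Add the rules $\{s^Y_i\}\xrightarrow{1,Y}s^Y_{i-1}$ and the loop $\{s^Y_{K+1}\}\xrightarrow{1,Y}s^Y_{K+1}$. Then replace each $B\xrightarrow{d,Y}s$ having $d\ge2$ by $B\xrightarrow{1,Y}s^Y_{\min(d-1,K+1)}$. The derivable facts over the old symbols are unchanged.

The resulting program still has exponentially many symbols. Whether it contains a given rule can be decided in exponential time: enumerate the labels and durations up to $K+2$, and apply Lemma 4. Whether some $v,\delta$ realise given labels and a given duration is a mixed integer linear feasibility problem of polynomial size.

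## 5 Resolvability Analysis

Fix a join program with $k$ registers and durations in $\{0,1\}$. The number of facts at time $T$ can grow with $T$. We summarise them by an object from a fixed finite set, from which the next summary can be computed.

A *past assignment* at $T$ is a map $\alpha:D\to\{0,\dots,T-1\}$ with $D\subsetneq X$. Let $\alpha^T$ extend $\alpha$ by the value $T$ outside $D$. Every derivable fact at time $T$ has the form $s(T,\alpha^T)$. Define the *type* of $\alpha$, by downward induction on $|D|$, as

$$\mathrm{tp}_T(\alpha)=\big(\mathrm{Der}(T,\alpha^T),\ (H_x)_{x\in X\setminus D}\big),\qquad H_x=\{\mathrm{tp}_T(\alpha[x\mapsto n])\mid 0\le n<T\}.$$

The second component is omitted when $|D|=k-1$. Types with domain $D$ belong to a finite set $\Theta_D$ that does not depend on $T$. It is $2^S$ when $|D|=k-1$, and $2^S\times\prod_{x\notin D}2^{\Theta_{D\cup\{x\}}}$ otherwise.

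**Lemma 5.** *For disjoint $D,Z$ with $D\cup Z\subsetneq X$, there is a computable function $G_{D,Z}:\Theta_D\to\Theta_{D\cup Z}$ such that*
$$\mathrm{tp}_{T+1}(\alpha[Z\mapsto T])=G_{D,Z}(\mathrm{tp}_T(\alpha))$$
*for every $T$ and every past assignment $\alpha$ at $T$ with domain $D$.*

The reason is that a rule either keeps an old timestamp in its register or discards it. A fact thus depends only on facts that extend its old timestamps.

**Theorem 3.** *Resolvability is in $k$-EXPSPACE for contracts with $k\geq1$ resettable clocks, and in TOWER in general. If $M$ is resolvable, periodic constraints defining $\Phi^*$ can be computed.*

The algorithm iterates $G_{\emptyset,\emptyset}$ from $\mathrm{tp}_0(\emptyset)$ and looks for $\mathit{goal}$. The periodic constraints come from the eventual periodicity of the maps $G_{D,\emptyset}$.

## 6 From Join Programs to Contracts

We now show that none of these exponentials can be avoided. Call a finite set of rules *simple* if bodies have at most two symbols, durations are positive and written in binary, and a fixed register $u$ is reset by every rule.

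**Translation:** From a simple program $\Pi$ we build a contract $M_\Pi$ whose resettable clocks are the registers.

1. The states are the symbols, three states $r_1,r_2,r_3$ for each rule $r$, and a state $\mathit{free}$. The initial state is $s_0$.
2. The actions are the symbols, the rules, and $\mathit{quit}$, $\mathit{clash}$ and $\mathit{dummy}$.
3. A rule $r$ of the form $\{b,b'\}\xrightarrow{d,Y}s$, possibly with $b=b'$, gives the transitions
$$b,\,b'\ \xrightarrow{r\,\mid\,u=1}\ r_1\ \xrightarrow{b\,\mid\,u=2}\ r_2\ \xrightarrow{b'\,\mid\,u=3}\ r_3\ \xrightarrow{r\,\mid\,u=4d\,\mapsto\,\mathit{reset}(Y)}\ s.$$
From every state other than $\mathit{free}$, the action $\mathit{quit}$ leads to $\mathit{free}$, with no guard or reset.
4. Each symbol state $s$ has the persistent permission $\mathcal P_{u\le3}(s)$.
5. All other norms are ephemeral and apply at all times. Every state permits $\mathit{quit}$ and all rule actions. The state $\mathit{free}$ permits every action except $\mathit{dummy}$. The state $\mathit{goal}$ both permits and prohibits $\mathit{clash}$.

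The run coming from $b$ protects the transition out of $r_1$, and the run coming from $b'$ protects the one out of $r_2$. Both are protected when the two runs agree on all clocks. The pair $(T,t)$ is represented by the valuation $v_{T,t}$, with $v_{T,t}(\gamma)=4T$ and $v_{T,t}(x)=4(T-t(x))$.

**Lemma 6.** *Let $\Pi$ be a simple program.*

*(a) $M_\Pi$ is resolvable if and only if $\mathit{goal}$ is not derivable. If it is resolvable and only finitely many facts are derivable, it has a resolution by constraints.*

*(b) If adding prohibitions of both kinds makes $M_\Pi$ conflict-free, then the ephemeral ones alone form a resolution.*

*(c) Let $\Phi$ be a resolution, and $r$ a rule as in item 3 with head $\mathit{goal}$. Then $v_{T,t}+2\notin\Phi(r_1,b)$ if $b(T,t)$ is derivable, and $v_{T,t}+2\in\Phi(r_1,b)$ if $b'(T,t)$ is derivable.*

**Long delays:** Write $s\langle T\rangle$ for the fact at time $T$ in which all registers equal $T$. A *delay line of length $L\ge1$* is a simple set of rules with a symbol $\mathit{in}$ occurring in no head, and symbols $\mathit{out}$ and $\mathit{busy}$ occurring in no body. We require the following for every $J\subseteq\mathbb N$, when derivations start from the facts $\mathit{in}\langle T\rangle$ with $T\in J$:

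- the derivable $\mathit{out}$ facts are exactly $\mathit{out}\langle T+L\rangle$ for $T\in J$;
- the derivable $\mathit{busy}$ facts are exactly $\mathit{busy}\langle T+i\rangle$ for $T\in J$ and $1\le i\le L$;
- if $J$ is finite, only finitely many facts are derivable.

**Lemma 7.** *For $n,k\ge1$, a delay line with $k$ registers and length $L\geq\exp_k(n)-1$ can be constructed in time $2^{O(k)}\mathrm{poly}(n)$.*

Feeding the output of a line back to its input gives a circular memory with $L+1$ cells. A binary counter in this memory measures an exponentially longer delay. One more register, holding the starting time, stops counters started at different times from interfering.

**Theorem 4.** *Resolvability is $k$-EXPSPACE-complete for each fixed number $k\ge1$ of resettable clocks, and TOWER-complete in general. Hardness holds for contracts without obligations. It also holds if the added predicates must be constraints, and if persistent prohibitions may be added.*

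**Corollary 1.** *(a) For every $k\ge1$ there is a resolvable contract with $k$ resettable clocks, size $2^{O(k)}$ and constants at most 4, such that every resolution by periodic constraints contains an atom $\xi\bowtie c$ with $|c|\ge\exp_k(1)$.*

*(b) Some resolvable contract with one resettable clock has no resolution by non-periodic constraints.*

## 7 Case Study

We adapt the resource example of [3]. A user takes out a licence and then gets the resource, both of which are permitted. Three further clauses apply:

1. Under a standard licence, the resource must be released within 15 minutes of the licence being issued.
2. Under a priority licence, a transaction may be started within 15 minutes of the licence being issued.
3. The resource must not be released during a transaction.

The relevant part of the automaton is shown below. Omitted predicates are true.

| State | Persistent norms | Ephemeral norms | Transitions |
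|---|---|---|---|
| $q_0$ | | $\mathcal P(\mathit{standard})$, $\mathcal P(\mathit{priority})$ | $\mathit{standard}$ to $q_1$ and $\mathit{priority}$ to $q_2$, both resetting $x$ |
| $q_1$ | $\mathcal O_{x\le15}(\mathit{release})$ | $\mathcal P(\mathit{get})$ | $\mathit{get}$ to $q_3$ |
| $q_2$ | $\mathcal P_{x\le15}(\mathit{start})$ | $\mathcal P(\mathit{get})$ | $\mathit{get}$ to $q_3$ |
| $q_3$ | | | $\mathit{start}$ to $q_4$ |
| $q_4$ | | $\mathcal F(\mathit{release})$ | |

A conflict arises only when a standard user starts a transaction, which no clause entitles that user to do. Nevertheless, the contract is not resolvable. A priority user who takes a licence at time 1, gets the resource at time 2 and idles at time 3 protects $\mathit{start}$ in $q_3$ at $\gamma=3$, $x=2$. A standard user with the same timing can then enter $q_4$, so $R$ contains a conflict.

The ephemeral flattening of [3] splits $q_3$ according to the norms being carried. It can be resolved by prohibiting $\mathit{start}$ in the copies that carry the obligation. Flattening therefore preserves conflict-freedom but not resolvability.

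Now guard $\mathit{standard}$ by $\gamma<60$ and $\mathit{priority}$ by $\gamma\ge60$. The conflict is still reachable, but the two kinds of user no longer share a valuation in $q_3$. Adding $\mathcal F_{\gamma-x<60}(\mathit{start})$ to $q_3$ is a resolution.

## 8 Conclusions

For timed contract automata with standard constraints and resets to zero, one can decide whether adding ephemeral prohibitions removes all conflicts, and compute the prohibitions. The space required grows by one exponential per resettable clock. The hardness comes from persistent permissions, through which the rights of one run limit what can be forbidden to another.

Our lower bounds also cover two variants whose decidability we leave open: allowing persistent prohibitions to be added, and requiring the added predicates to be non-periodic constraints.

## References

[1] R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

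[2] É. André, S. Jacobs, S. L. Karra, O. Sankur. Parameterized verification of timed networks with clock invariants. arXiv:2408.05190, 2024.

[3] S. Azzopardi, G. J. Pace. Sound conflict analysis for timed contract automata. arXiv:2410.12585, 2024.

[4] S. Azzopardi, G. J. Pace, F. Schapachnik, G. Schneider. Contract automata. *Artificial Intelligence and Law* 24, 2016.

[5] M. Bojańczyk, S. Lasota. A machine-independent characterization of timed languages. ICALP 2012.

[6] P. Bouyer, D. D'Souza, P. Madhusudan, A. Petit. Timed control with partial observability. CAV 2003.

[7] S. Brandt, E. Güzel Kalaycı, V. Ryzhikov, G. Xiao, M. Zakharyaschev. Querying log data with metric temporal logic. arXiv:1703.08982, 2017.

[8] S. Chircop, G. J. Pace, G. Schneider. An automata-based formalism for normative documents with real-time. JURIX 2022.

[9] J. Chomicki, T. Imieliński. Temporal deductive databases and infinite objects. PODS 1988.

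[10] S. Fenech, G. J. Pace, G. Schneider. Automatic conflict detection on contracts. ICTAC 2009.

[11] N. Globerman, D. Harel. Complexity results for two-way and multi-pebble automata and their logics. *Theoretical Computer Science* 169, 1996.

[12] X. Huang, J. Ruan, Q. Chen, K. Su. Normative multiagent systems: a dynamic generalization. arXiv:1604.05086, 2016.

[13] K. Y. Kharraz, M. Leucker, G. Schneider. Timed dyadic deontic logic. JURIX 2021.

[14] D. Makinson, L. van der Torre. Permission from an input/output perspective. *Journal of Philosophical Logic* 32, 2003.

[15] E. Martínez, M. E. Cambronero, G. Díaz, G. Schneider. Timed automata semantics for visual e-contracts. arXiv:1109.2654, 2011.

[16] H.-J. Peter, B. Finkbeiner. The complexity of bounded synthesis for timed control with partial observability. FORMATS 2012.

[17] S. Schmitz. Complexity hierarchies beyond elementary. *ACM Transactions on Computation Theory* 8, 2016.

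[18] S. Shelah. The monadic theory of order. *Annals of Mathematics* 102, 1975.

[19] Y. Shoham, M. Tennenholtz. On social laws for artificial agent societies: off-line design. *Artificial Intelligence* 73, 1995.

[20] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[21] W. W. Vasconcelos, M. J. Kollingbaum, T. J. Norman. Normative conflict resolution in multi-agent systems. *Autonomous Agents and Multi-Agent Systems* 19, 2009.

## A Proofs

**Proof of Lemma 1.** A prohibition added to $q$ is installed whenever $q$ is entered, and no clock is reset until the next transition. If it is dropped in the meantime, its predicate stays false until that transition. We may therefore regard it as present whenever the state is $q$.

The original norms evolve as in $M$. So, ignoring the added norms, the amended contract reaches exactly the $\Phi$-reachable configurations. A conflict in it involves either an original prohibition or an added one, and these are the two cases in the statement. ∎

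**Proof of Lemma 2.** As the phases agree, some increasing bijection $f$ of $[0,1)$ sends the fractional part of each point of $v$ to that of the corresponding point of $v'$. Extend it by $f(y+1)=f(y)+1$. For any valuation $w$, let $f(w)$ be the valuation with points $f\circ p_w$. Then $f(v)=v'$.

This map fixes $\mathbf 0$, commutes with resets, and preserves regions by (1). It sends $\{w+\delta\mid\delta>0\}$ onto $\{f(w)+\delta\mid\delta>0\}$, so it also preserves expiry and steps. Hence it carries derivations by (R1)–(R3) to derivations. The same holds for its inverse. ∎

**Proof of Lemma 3.** A delay moves only the point $\mathit{now}$. If $d\ge1$, its new fractional part is arbitrary. If $d=0$, it is any value in $[0,1)$ larger than the old one. So the possible new phases depend only on the old phase and on whether $d=0$.

Given $d$ and the new phase, the new region is determined as follows. Clock differences are unchanged, and clocks above $K$ stay above $K$. If $v(y)\le K$, the old label gives $\lfloor v(y)\rfloor$, and hence $T_v-\lfloor p_v(y)\rfloor$ by (1). Adding $d$ and using the new phase, we obtain $\lfloor v(y)+\delta\rfloor$ and whether $v(y)+\delta$ is an integer. If $d\ge K+2$, then $\delta>K$, so all clocks exceed $K$ whatever the value of $d$.

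A reset moves the points of $Y$ to $\mathit{now}$, which determines the new phase. It turns every atom into a truth value or another atom whose constant has absolute value at most $K$. This determines the new region. ∎

**Proof of Lemma 4.** Call $\delta\ge0$ *critical* for $v$ if $\delta=c-v(y)$ for some $y\in C$ and $c\in\{0,\dots,K\}$. Since $v$ is fresh, 0 is critical. The critical delays cut $[0,\infty)$ into single points and open intervals, which we call *cells*. These are the maximal sets on which $[v+\delta]$ is constant.

Suppose $[v]=[v']$. Comparing two numbers of the form $c-v(y)$, or comparing one with 0, amounts to evaluating an atom recorded in the region. The critical delays of $v$ and $v'$ thus correspond in order. Any increasing bijection $h$ of $[0,\infty)$ extending this correspondence satisfies $[v+\delta]=[v'+h(\delta)]$ for all $\delta$. It therefore preserves guards, norm predicates and expiry, and carries the derivations and exits of $(B,v)$ to those of $(B,v')$. If $[v+\delta]=[v'+\delta']$, we can choose $h$ with $h(\delta)=\delta'$. This proves the independence claims.

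Taking $v'=v$ shows that $R_{B,v}$ and $A_{B,v}$ are constant on cells. They can thus be computed by saturation over pairs of a mode and a cell. A step may go from a cell to any later cell, or to the same cell if it is an open interval. There are exponentially many such pairs. ∎

**Proof of Theorem 2.** *From the program to $R$.* We use induction on derivations. The initial fact corresponds to (R1). Suppose that a rule obtained from $(B,v)$ is applied at $(T,t)$. By induction, each mode in $B$ is unpreventable at some fresh valuation with data $(T,t,\lambda(v))$. By Lemma 2, a single such valuation $v'$ serves for all of them. Hence $R_{B,v'}\subseteq R$ and $A_{B,v'}\subseteq A$.

If the rule is a conflict rule, then $(B,v')$ is bad by Lemma 4, so $R$ contains a conflict.

If it comes from an exit $(\delta,Y,\mu)$ and has duration $d$, Lemma 3 provides $\delta'>0$ with $T_{v'+\delta'}=T+d$ and $\lambda(v'+\delta')=\lambda(v+\delta)$. By Lemma 4, $(\delta',Y,\mu)$ is an exit of $(B,v')$. So $\mu\in R((v'+\delta')[Y\mapsto0])$. This valuation is fresh and has integer parts $T+d$ and $t[Y\mapsto T+d]$. By Lemma 3 it has the required label.

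*From $R$ to the program.* Take a derivation tree of a configuration or triple whose valuation has origin $v$. Follow each branch back to the first node obtained by (R1) or by a resetting step, and cut it there. All other rule applications preserve the origin, and the cut nodes have fresh valuations. They therefore all have valuation $v$. If $B$ is the set of their modes, the root lies in $R_{B,v}$ or $A_{B,v}$.

Now let $\mu\in R(v')$ with $v'$ fresh, and use induction on the height of its derivation. Delays are positive, so the derivation is either (R1), which gives the initial fact, or ends in a resetting step. In the second case its two premises have a common origin $v$. Cutting their derivations gives a set $B$ such that the last step is an exit of $(B,v)$. The cut nodes have smaller derivations, so their facts are derivable, and the exit rule derives the fact for $(\mu,v')$.

Finally, cutting the derivation of a conflict gives a bad pair $(B,v)$ with $B\subseteq R(v)$. Its conflict rule derives $\mathit{goal}$. ∎

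**Proof of Lemma 5.** By unfolding, $\mathrm{tp}_T(\alpha)$ determines, for each $D'$ with $D\subseteq D'\subsetneq X$, the collection of sets $\mathrm{Der}(T,\beta^T)$ where $\beta$ ranges over the past assignments extending $\alpha$ with domain $D'$. For $D'\ne D$, only the second component of the type is needed.

We define $G_{D,Z}$ by downward induction on $|D\cup Z|$. Put $\alpha'=\alpha[Z\mapsto T]$ and $W=X\setminus(D\cup Z)$.

The second component of $\mathrm{tp}_{T+1}(\alpha')$ is present when $|W|\ge2$. A value below $T+1$ is either below $T$ or equal to $T$. The entry for $x\in W$ is therefore

$$\{G_{D\cup\{x\},Z}(\theta)\mid\theta\in H_x\}\ \cup\ \{G_{D,Z\cup\{x\}}(\mathrm{tp}_T(\alpha))\},$$

where $H_x$ is taken from $\mathrm{tp}_T(\alpha)$.

For the first component, consider a rule that derives a fact at $(T+1,\alpha'^{\,T+1})$. It must have $Y\subseteq W$, since the other registers are at most $T$. The possible applications are exactly the following.

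1. The duration is 1 and $Y=W$. The body is contained in $\mathrm{Der}(T,\beta^T)$ for a past assignment $\beta\supseteq\alpha$ at $T$ whose domain avoids $Z$.
2. The duration is 0 and $Y\subseteq W$. The body is contained in $\mathrm{Der}(T+1,\beta^{T+1})$ for a past assignment $\beta\supsetneq\alpha'$ at $T+1$ whose domain lies in $D\cup Z\cup Y$.
3. The duration is 0 and $Y\subseteq W$. The body is contained in $\mathrm{Der}(T+1,\alpha'^{\,T+1})$ itself.

The heads obtained in case 1 can be computed from $\mathrm{tp}_T(\alpha)$. Those in case 2 can be computed from the second component just constructed. By induction on derivations, the first component is the closure of these heads under the rules of case 3. This recipe does not mention $T$, and it defines a function on all of $\Theta_D$. ∎

**Proof of Theorem 3.** *Decision.* Take $\Pi_M$ with durations reduced to $\{0,1\}$, and put $\theta_T=\mathrm{tp}_T(\emptyset)$. The first component of $\theta_0$ is the closure of $\{s_0\}$ under the rules of duration 0, and its sets $H_x$ are empty. By Lemma 5, $\theta_{T+1}=G_{\emptyset,\emptyset}(\theta_T)$. By Theorems 1 and 2, $M$ is resolvable exactly when $\mathit{goal}$ occurs in no $\theta_T$, at any depth. It suffices to inspect $T<|\Theta_\emptyset|$.

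A type with $|D|=k-1-j$ can be stored in $b_j$ bits, where $b_0=|S|$ and $b_{j+1}=|S|+k2^{b_j}$. As $|S|$ is exponential in $|M|$ and $k\le|M|$, we have $b_{k-1}\le\exp_k(\mathrm{poly}(|M|))$, with a polynomial independent of $k$. The recipe of Lemma 5 has recursion depth at most $k$ and only enumerates types and rules. So it runs in space $\exp_k(\mathrm{poly}(|M|))$, which also suffices for the counter $T$. Both upper bounds follow.

*Periodic constraints.* Let $w$ have origin $v$. By the cutting argument, $(q,w,a)\in A$ if and only if $(q,w,a)\in A_{R(v),v}$. By Lemma 4 this depends on $w$ only through $R(v)$, $[v]$ and $[w]$. The clock values in $v$ are clock differences in $w$, so $[w]$ determines $[v]$. By Theorem 2 and Lemma 2,

$$R(v)=\{\mu\mid(\mu,\lambda(v))\in\mathrm{Der}(T,t)\},\qquad\text{where } t=t_w,\ \ T=\max_x t(x).$$

The points of $v$ are the $p_w(y)$ for $y\in C$, with $\mathit{now}$ equal to the largest. It remains to show that finitely many periodic atoms determine $\mathrm{Der}(T,t)$ and the order of the fractional parts of these points.

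Starting from $\theta_0$, apply $G_{D_n,Z_n}$ for $n=0,\dots,T-1$, where $D_n=\{x\mid t(x)<n\}$ and $Z_n=\{x\mid t(x)=n\}$. By Lemma 5, the first component of the result is $\mathrm{Der}(T,t)$. Each $G_{D,\emptyset}$ maps a finite set to itself, so we can compute an even $N>0$ with $G_{D,\emptyset}^N=G_{D,\emptyset}^{2N}$ for all $D$. Hence $\mathrm{Der}(T,t)$ is determined by the differences $\lfloor p_w(y)\rfloor-\lfloor p_w(y')\rfloor$ for $y,y'\in C$. For differences of absolute value above $N$, only the sign and the residue modulo $N$ matter.

Evaluated at $w$, equation (1) reads

$$\lfloor y'-y\rfloor=\lfloor\gamma-y\rfloor-\lfloor\gamma-y'\rfloor-\varepsilon.$$

The parities of the three floors determine $\varepsilon$, and thus the order of the fractional parts. The difference of integer parts is then $\lfloor y'-y\rfloor+\varepsilon$. So membership in $A$ is determined by the atoms $\lfloor\xi\rfloor\equiv r\pmod N$ and the atoms $\xi\bowtie c$ with $|c|\le\max(K,N+2)$. Evaluating one rational representative of each satisfiable combination of these atoms yields $\Phi^*$. ∎

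**Proof of Lemma 6.** Whenever a run enters a symbol state $s$, we have $u=0$, and its only persistent norm from $M_\Pi$ is $\mathcal P_{u\le3}(s)$. Indeed, the previous permission is dropped by the step at $u=4d>3$. The new one is kept as long as $u\le3$. There are no obligations, so idling is always possible.

(a) We first show by induction that, for every derivable $s(T,t)$, the configuration entering $s$ at $v_{T,t}$ is in $R$. The initial fact is covered by (R1). Suppose that rule $r$ is applied at $(T,t)$, and put $v=v_{T,t}$.

Rule actions are granted in every state, so by idling and (R2) they are always available in (R3). Hence the runs from $b$ and $b'$ both enter $r_1$ at $v+1$. The first idles at $v+2$, which puts $(r_1,v+2,b)$ in $A$. The second can therefore enter $r_2$. It can idle at $v+3$, which puts $(r_2,v+3,b')$ in $A$, so it can also enter $r_3$ at that valuation. It then enters $s$ at

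$$(v+4d)[Y\mapsto0]=v_{T+d,\,t[Y\mapsto T+d]}.$$

If $\mathit{goal}$ is derivable, $R$ thus contains a conflict, and $M_\Pi$ is not resolvable.

Conversely, suppose that $\mathit{goal}$ is not derivable. For each rule $r$, put

$$\begin{aligned}\Phi(r_1,b)&=\{w\mid w(u)=2\}\setminus\{v_{T,t}+2\mid b(T,t)\text{ is derivable}\},\\ \Phi(r_2,b')&=\{w\mid w(u)=3\}\setminus\{v_{T,t}+3\mid b'(T,t)\text{ is derivable}\},\end{aligned}$$

and let $\Phi$ be empty elsewhere. A run that obeys $\Phi$ and enters a symbol state at $v_{T,t}$ can pass both $r_1$ and $r_2$ only if both premises of $r$ are derivable at $(T,t)$. By induction, it enters a symbol state $s$ only at valuations $v_{T,t}$ for which $s(T,t)$ is derivable. It thus never enters $\mathit{goal}$, the only state with an original prohibition.

If such a run grants $b$ in $r_1$ with $u=2$, its last symbol state was $b$. Its valuation is therefore outside $\Phi(r_1,b)$. The same argument applies in $r_2$. By Lemma 1, $\Phi$ is a resolution. If finitely many facts are derivable, its predicates are Boolean combinations of equalities.

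(b) Suppose that a reachable configuration of the amended contract, with valuation $v$, carries an added persistent $\mathcal F_\tau(a)$, where $a\ne\mathit{dummy}$ and $\tau(v+\delta)$ for some $\delta>0$. None of its prohibitions forbids $\mathit{quit}$ at $v+\delta/2$, since idling there would expose a conflict. So the run can perform $\mathit{quit}$ at $v+\delta/2$ and then idle at $v+\delta$. It is now in $\mathit{free}$, which grants $a$, and it still carries $\mathcal F_\tau(a)$. This contradicts conflict-freedom.

The added persistent prohibitions therefore block only steps on $\mathit{dummy}$, which have the same effect as idling. Deleting them makes no new behaviour reachable, so the contract remains conflict-free.

(c) If $b(T,t)$ is derivable, the proof of (a) gives $(r_1,v_{T,t}+2,b)\in A$, and Theorem 1 applies.

If $b'(T,t)$ is derivable, the run from $b'$ enters $r_1$ within $R$, so the resulting configuration is $\Phi$-reachable. Suppose that $\Phi$ allows $b$ at $v_{T,t}+2$. The run itself grants its next two actions, $b'$ and $r$, at the required times. By idling and Lemma 1, $\Phi$ cannot forbid them. The run then enters $\mathit{goal}$, a contradiction. ∎

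**Ring machines.** The next two proofs share a construction. A *ring machine* has a finite alphabet containing 0, finitely many states, and a partial transition function $\eta(z,g)=(z',g')$. The initial state $z_0$ is never re-entered, and $\eta(z_0,g)$ is defined just for $g=0$.

On a ring of length $\ell$, step $i=0,1,\dots$ starts in state $z_i$ and reads a letter $g_i$. This letter is 0 if $i<\ell$, and otherwise it is the letter written at step $i-\ell$. The value $\eta(z_i,g_i)$ gives $z_{i+1}$ and the letter written. The machine halts when this value is undefined.

Given a delay line of length $L=\ell-1$ over $X$, we simulate the machine by simple rules. The symbols are the machine states, $\mathit{read}_g$ and $\mathit{write}_g$ for each letter $g$, and private symbols for each copy of the line.

- For each $g$, take a copy of the line with $\mathit{in}=\mathit{write}_g$ and $\mathit{out}=\mathit{read}_g$.
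- Take one more copy with $\mathit{in}=z_0$ and $\mathit{busy}=\mathit{read}_0$.
- For $\eta(z,g)=(z',g')$, add $B\xrightarrow{1,X}z'$ and $B\xrightarrow{1,X}\mathit{write}_{g'}$. The *step body* $B$ is $\{z,\mathit{read}_g\}$, or $\{z_0\}$ if $z=z_0$.

**Claim.** *Suppose that the machine halts after $N$ steps, and start derivations from $z_0\langle T\rangle$. The derivable state facts are exactly $z_i\langle T+i\rangle$ for $0\le i\le N$. The only step bodies satisfied are that of step $i$ at $\langle T+i\rangle$, for $0\le i<N$. Finitely many facts are derivable.*

*Proof.* All state, read and write facts have all registers equal to the current time. The extra copy derives $\mathit{read}_0$ exactly at times $T+1,\dots,T+\ell-1$.

We use induction on time. Step $j$ derives exactly one write fact, at time $T+j+1$. Its line turns this into the matching read fact at time $T+j+1+L=T+j+\ell$. So at time $T+i$, for $1\le i\le N$, the only state is $z_i$ and the only read symbol is $\mathit{read}_{g_i}$. Exactly the rules of step $i$ then apply, and none apply if $i=N$. Each copy receives finitely many inputs, so it derives finitely many facts. ∎

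**Proof of Lemma 7.** For $k=1$, let $L=2^n-1$. Use symbols $e_0,\dots,e_n$ with $e_n=\mathit{in}$, and the rule $\{\mathit{in}\}\xrightarrow{L,\{u\}}\mathit{out}$. For all $j<i$, add

$$\{e_i\}\xrightarrow{2^j,\{u\}}e_j\qquad\text{and}\qquad\{e_i\}\xrightarrow{2^j,\{u\}}\mathit{busy}.$$

The delays from $\mathit{in}$ to $\mathit{busy}$ are the non-empty sums of distinct powers $2^j$ with $j<n$, namely $1,\dots,L$. The rules are acyclic and have singleton bodies, so they form a delay line.

Now take a line of length $L$ over $X$, and put $\ell=L+1\ge2$. Simulate the following ring machine.

| | $0$ | $1$ | $\#$ |
|---|---|---|---|
| $z_0$ | $(\mathit{carry},\#)$ | | |
| $\mathit{carry}$ | $(\mathit{copy},1)$ | $(\mathit{carry},0)$ | $(\mathit{stop},\#)$ |
| $\mathit{copy}$ | $(\mathit{copy},0)$ | $(\mathit{copy},1)$ | $(\mathit{carry},\#)$ |

Each lap increments a counter of $\ell-1$ bits, and the machine stops on overflow. It makes $N=\ell\,2^{\ell-1}+1\ge2^\ell$ steps. The step body $\{\mathit{carry},\mathit{read}_\#\}$ is used only in the last one.

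Add a new register $x$, which the existing rules do not reset, and take $z_0$ as the new input symbol. With new symbols $\mathit{busy}$ and $\mathit{out}$, add $B\xrightarrow{1,X\cup\{x\}}\mathit{busy}$ for each step body $B$, and add $\{\mathit{carry},\mathit{read}_\#\}\xrightarrow{1,X\cup\{x\}}\mathit{out}$.

Every fact derived from $z_0\langle T\rangle$ by the existing rules has $t(x)=T$. The premises of a rule share all their registers, so inputs at different times do not interact. By the Claim, each input yields exactly $\mathit{busy}\langle T+1\rangle,\dots,\mathit{busy}\langle T+N\rangle$ and $\mathit{out}\langle T+N\rangle$, and finitely many other facts.

This is a delay line of length $N\ge2^{L+1}$. It consists of four copies of the old line and a constant number of further rules. The bounds follow by induction on $k$. ∎

**Proof of Theorem 4.** The upper bounds are Theorem 3. For the lower bounds, take an input word and a deterministic one-tape Turing machine that halts on it within $\exp_k(n)-2$ cells, including those holding the input.

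A ring machine of polynomial size simulates this computation on any ring of length at least $\exp_k(n)$. In the first lap it writes an end marker and the initial configuration. From then on it keeps the last letter read in its control and writes it one step late. It thus sees each pair of adjacent tape cells in turn, and can carry out a head move in either direction. Let it halt in state $\mathit{goal}$ on acceptance, and in another state on rejection.

Simulating this ring machine with the line of Lemma 7 gives a simple program $\Pi$ with $k$ registers and initial symbol $z_0$. By the Claim, $\Pi$ derives finitely many facts, and derives $\mathit{goal}$ exactly when the word is accepted. By Lemma 6(a), $M_\Pi$ is resolvable exactly when the word is rejected, and it then has a resolution by constraints. By Lemma 6(b), allowing persistent prohibitions does not change the answer. The contract has no obligations.

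For a language in $k$-EXPSPACE with $k$ fixed, $n$ is polynomial in the input length and the reduction takes polynomial time. For a language in TOWER, we can take $n=1$ and $k$ elementary in the input length, so the reduction is elementary. These classes are closed under complement. ∎

**Proof of Corollary 1.** Let $w_T$ be the valuation with $\gamma=4T+2$ and all other clocks equal to 2.

(a) Take the line of Lemma 7 with $n=1$, in which all durations are 1, and let $\mathit{in}$ be the initial symbol. Add the rules

$$\{\mathit{out}\}\xrightarrow{1,X}\mathit{late},\qquad\{\mathit{late}\}\xrightarrow{1,X}\mathit{late},\qquad r:\ \{\mathit{busy},\mathit{late}\}\xrightarrow{1,X}\mathit{goal}.$$

Then $\mathit{busy}\langle T\rangle$ is derivable exactly for $1\le T\le L$, and $\mathit{late}\langle T\rangle$ exactly for $T>L$. So $\mathit{goal}$ is not derivable and $M_\Pi$ is resolvable. It has size $2^{O(k)}$ and constants at most 4.

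By Lemma 6(c), for every resolution $\Phi$, the predicate $\Phi(r_1,\mathit{busy})$ excludes $w_L$ and contains every $w_T$ with $T>L$. Suppose it were a periodic constraint whose comparisons all had $|c|<4L$. Its value at $w_T$ would then be periodic in $T$ for $T\ge L$, which is impossible. So some comparison has $|c|\ge4L\ge\exp_k(1)$.

(b) Take one register, the initial symbol $\mathit{even}$, and the rules

$$\{\mathit{even}\}\xrightarrow{1,\{u\}}\mathit{odd},\qquad\{\mathit{odd}\}\xrightarrow{1,\{u\}}\mathit{even},\qquad r:\ \{\mathit{odd},\mathit{even}\}\xrightarrow{1,\{u\}}\mathit{goal}.$$

Again $\mathit{goal}$ is not derivable, so $M_\Pi$ is resolvable. By Lemma 6(c), every resolution has $w_T\in\Phi(r_1,\mathit{odd})$ exactly when $T$ is even. The value of a non-periodic constraint at $w_T$ is eventually constant, so no such constraint defines this predicate. ∎
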